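# A short convergence proof for a risk sensitive like filter, with a corrected tolerance range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Riccati like iteration of a robust filter whose risk sensitivity parameter is set at each step by a tolerance $c$. The model is observable and has positive definite noise covariances. Zorzi and Levy stated that the iteration converges for $c<\gamma(\phi_N,\overline P_q)$, a bound computed from the model. We show that this bound is incorrect by exhibiting an orbit of period two. We then prove, by comparing two least squares costs, that the iteration converges geometrically from every positive definite initial condition for $0<c<\gamma(\phi_N/2,\overline P_q)$. The factor $1/2$ cannot be replaced by a larger universal constant.

## I. Introduction

A Kalman filter can lose much of its accuracy when the data do not follow the model used to design it. Risk sensitive filters [9] reduce this loss by weighting large errors more heavily. Levy and Nikoukhah [5] obtained a filter of the same form from a game in which an adversary perturbs each increment of the model, subject to a relative entropy tolerance $c$. In their filter the risk sensitivity parameter is recomputed at every step from the current error covariance.

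Convergence of such filters is often studied through contractions. Bougerol [1] introduced this method for the Kalman filter, and Levy and Zorzi [6] extended it to a constant risk sensitivity parameter. The filter of [5] was treated by Zorzi and Levy [12], using an $N$-block model in Krein space and a contraction theorem of Lee and Lim [4]. Their main result is convergence for all sufficiently small tolerances, with the explicit range $c<c_{MAX}=\gamma(\phi_N,\overline P_q)$ [12, Prop. 5.3]. The later papers [11], [10] follow the same scheme.

That argument has a gap. The block mapping is shown to be contractive when its risk sensitivity parameters are held fixed, but two solutions of the iteration generate different parameters. In fact, **Proposition 5.3 of [12] is false as stated**, so it cannot be proved on its full range. We give a counterexample with two states that can be checked by hand.

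In this paper we prove convergence for small tolerances under the model assumptions of [12], on the smaller range $c<\gamma(\phi_N/2,\overline P_q)$. We also show that $1/2$ is the largest factor valid for all models. The proof is a single comparison of two quadratic costs, which accounts for the varying parameter. It needs no Krein space, block Gramian or contraction theorem. Separately, we show that two assertions of [12] do hold for all $c<c_{MAX}$: the block mapping with fixed parameters is contractive, and there is exactly one fixed point.

The use of $N$-blocks, the constant $\phi_N$ and the lower bound $\overline P_q$ come from [6], [12]. The least squares representation of Riccati iterations is classical [9], [3], and it has been applied to the convergence and stability of Kalman filters in [2], [7]. The observation that adding a common positive term shrinks relative differences is already present in [1].

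Section II describes the filter, and Section III bounds its risk sensitivity parameter. Section IV gives the least squares form of the $N$-block mapping. Section V contains the convergence result and Section VI the counterexample. Proofs are in the Appendix; the whole convergence proof consists of parts A, B, D and E.

We write $\mathcal P$ for the set of positive definite symmetric $n\times n$ matrices and $\lambda_1(P)\ge\dots\ge\lambda_n(P)$ for the eigenvalues of $P$. The Euclidean norm is $|x|$, and $|x|_M^2=x^TMx$.

## II. Risk sensitive like filtering

The nominal model is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Dv_t,$$
where $x_t\in\mathbb R^n$ and $u_t,v_t$ are independent normalized white Gaussian noises. As in [12], we assume throughout that $(A,C)$ is observable and that $BB^T$ and $DD^T$ are positive definite. Put
$$Q=BB^T,\qquad S=C^T(DD^T)^{-1}C .$$

Let $g(x)=\log(1-x)+x/(1-x)$ for $0\le x<1$, and $g(x)=+\infty$ for $x\ge1$. Since $g'(x)=x/(1-x)^2$, the function $g$ increases strictly from $0$ to $+\infty$ on $[0,1)$. Define
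$$\gamma(\theta,P)=\frac12\sum_{i=1}^n g\big(\theta\lambda_i(P)\big). \tag{1}$$
For $\theta\lambda_1(P)<1$ this equals $\frac12[\log\det(I-\theta P)+\operatorname{tr}(I-\theta P)^{-1}-n]$, the function used in [12].

Fix a tolerance $c>0$. For $P\in\mathcal P$, let $\theta(P)\in(0,1/\lambda_1(P))$ be the unique solution of $\gamma(\theta,P)=c$. The filter of [5] is driven by the iteration
$$P_{t+1}=r_c^R(P_t)=A\,[P_t^{-1}+S-\theta_tI]^{-1}A^T+Q,\qquad \theta_t=\theta(P_t), \tag{2}$$
with $P_0\in\mathcal P$. (Our $\theta_t$ is $\theta_{t-1}$ in [12].) Because $P_t^{-1}-\theta_tI\succ0$, the iteration stays in $\mathcal P$. The estimate obeys $\hat x_{t+1}=A\hat x_t+K_t(y_t-C\hat x_t)$, where
$$K_t=AV_tC^T(CV_tC^T+DD^T)^{-1},\qquad V_t=(P_t^{-1}-\theta_tI)^{-1}.$$

The ordinary Riccati mapping is $r(P)=A[P^{-1}+S]^{-1}A^T+Q$. We fix integers $N\ge n$ and $q\ge0$, and set
$$\overline P_q=r^q(Q),\qquad \bar\theta=\theta(\overline P_q).$$
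By the monotonicity of $g$, for every $\phi>0$,
$$c<\gamma(\phi,\overline P_q)\iff\bar\theta<\phi. \tag{3}$$

## III. Thompson part metric and the risk sensitivity parameter

For $P,P'\in\mathcal P$, let $\delta(P,P')$ be the least $\varepsilon\ge0$ such that
$$P\preceq(1+\varepsilon)P'\quad\text{and}\quad P'\preceq(1+\varepsilon)P .$$
This number does not change when both matrices are inverted. The Thompson part metric is $d_T=\log(1+\delta)$. The space $(\mathcal P,d_T)$ is complete and has the usual topology [8]; completeness is needed only for Proposition 5.2.

**Lemma 3.1.**

1. If $P,P'\in\mathcal P$ and $P\preceq kP'$, then $\theta(P')\le k\,\theta(P)$. In particular, $\theta(\cdot)$ is continuous and nonincreasing.
2. Every solution of (2) satisfies $P_t\succeq\overline P_q$ and $\theta_t\le\bar\theta$ for $t\ge q+1$.

Thus a relative change in the covariance produces at most the same relative change in the parameter.

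## IV. $N$-block mapping as a least squares problem

For a path $z=(z_0,\dots,z_N)$ in $\mathbb R^n$, define
$$E(z)=\sum_{s=0}^{N-1}\Big(|z_{s+1}-Az_s|^2_{Q^{-1}}+|z_s|^2_S\Big).$$
For $P\in\mathcal P$ and $\vartheta=(\vartheta_0,\dots,\vartheta_{N-1})$, define the cost
$$J(z;P,\vartheta)=|z_0|^2_{P^{-1}}+E(z)-\sum_{s=0}^{N-1}\vartheta_s|z_s|^2 .$$

**Lemma 4.1.** Every solution of (2) satisfies, for all $t\ge0$ and $w\in\mathbb R^n$,
$$|w|^2_{P_{t+N}^{-1}}=\min_{z:\,z_N=w}J\big(z;P_t,(\theta_t,\dots,\theta_{t+N-1})\big). \tag{4}$$

If $E(z)=0$, then $z_s=A^sz_0$ for $s\le N$ and $CA^sz_0=0$ for $s<N$. Observability then gives $z=0$. So $E$ is positive definite, and there is a largest constant $\phi_N>0$ such that
$$E(z)\ge\phi_N\sum_{s=0}^{N-1}|z_s|^2\qquad\text{for all } z. \tag{5}$$

The next lemma serves only to compare our results with [12].

**Lemma 4.2.** The constant in (5) equals the constant $\phi_N$ defined through block Gramians in [12, Sec. V].

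The bound of [12] is therefore $c_{MAX}=\gamma(\phi_N,\overline P_q)$.

## V. Convergence of the risk sensitive like filter

Suppose that two solutions of (2) have relative difference at most $\varepsilon$ during one block. Their parameters then differ by at most $\varepsilon\bar\theta$, which changes the cost by at most $\varepsilon\bar\theta\sum_{s<N}|z_s|^2$. By (5), the cost itself is at least $(\phi_N-\bar\theta)\sum_{s<N}|z_s|^2$. This suggests the condition $\bar\theta<\phi_N-\bar\theta$, and the following lemma shows that it suffices.

**Lemma 5.1.** Assume $\bar\theta<\phi_N/2$, and put
$$\beta=\frac1{\lambda_n(\overline P_q)},\qquad \sigma=\frac{\beta+\bar\theta}{\beta+\phi_N-\bar\theta}<1 .$$
Any two solutions $P_t,P'_t$ of (2) satisfy, for $t\ge q+1$,
$$\delta(P_{t+N},P'_{t+N})\le\sigma\max_{0\le s<N}\delta(P_{t+s},P'_{t+s}). \tag{6}$$

Comparing a solution with its own time shift gives the main result.

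**Proposition 5.1.** Let $N\ge n$, $q\ge0$ and
$$0<c<\gamma(\phi_N/2,\overline P_q).$$
Then $r_c^R$ has a unique fixed point $P_\infty\in\mathcal P$. For every $P_0\in\mathcal P$, iteration (2) converges to it, with $\delta(P_t,P_\infty)=O(\sigma^{t/N})$. The parameter $\theta_t$ and the gain $K_t$ also converge, to limits independent of $P_0$.

The bound on $c$ is always positive, so the filter converges for all sufficiently small tolerances. If $\phi_N\lambda_1(\overline P_q)\ge2$, the bound is infinite and every $c>0$ is allowed.

On the larger range of [12], the following weaker statement holds.

**Proposition 5.2.** Let $0<c<c_{MAX}$.

1. For each fixed $\vartheta\in[0,\bar\theta]^N$, the formula
$$|w|^2_{\Phi_\vartheta(P)^{-1}}=\min_{z:\,z_N=w}J(z;P,\vartheta)$$
defines a strict contraction $\Phi_\vartheta$ of $(\mathcal P,d_T)$. The contraction constant can be chosen independently of $\vartheta$.
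2. The mapping $r_c^R$ has exactly one fixed point in $\mathcal P$.

By (4), $\Phi_\vartheta$ is the $N$-block mapping with its parameters held fixed. The next section shows that its contractivity does not imply convergence of (2).

## VI. An example

Let $a,b,h>0$ and $\mu\ge1$. Consider the model with
$$A=\begin{bmatrix}0&0\\a&0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&b\end{bmatrix},\qquad S=\begin{bmatrix}\mu-1&0\\0&h\end{bmatrix}, \tag{7}$$
realized by $B=Q^{1/2}$, $C=S^{1/2}$ and $D=I_2$. It is reachable and observable, and satisfies all the assumptions of [12].

If $P_t=\operatorname{diag}(1,p_t)$, then $P_{t+1}=\operatorname{diag}(1,p_{t+1})$, where
$$p_{t+1}=b+\frac{a^2}{\mu-\theta_t},\qquad g(\theta_t)+g(\theta_tp_t)=2c. \tag{8}$$
Likewise, $\overline P_0=\operatorname{diag}(1,b)$ and $\overline P_q=\operatorname{diag}(1,b+a^2/\mu)$ for $q\ge1$.

To compute $\phi_N$ for $N\ge2$, write $z_s=(\xi_s,\zeta_s)$. Take $z_N=Az_{N-1}$, which minimizes $E$ over $z_N$. Then
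$$E(z)=h\zeta_0^2+\mu\xi_{N-1}^2+\sum_{s=0}^{N-2}\big|(\xi_s,\zeta_{s+1})\big|_T^2+\sum_{s=1}^{N-2}\xi_s^2,$$
where
$$T=\begin{bmatrix}\mu-1+a^2/b&-a/b\\-a/b&h+1/b\end{bmatrix}.$$
The variables $\zeta_0$, $\xi_{N-1}$ and the pairs $(\xi_s,\zeta_{s+1})$ are decoupled, and the last sum does not involve the pair with $s=0$. Hence
$$\phi_N=\min\{h,\ \mu,\ \lambda_2(T)\}. \tag{9}$$

Now choose
$$\mu=1,\qquad a^2=\tfrac4{15},\qquad b=\tfrac1{15},\qquad h=5,\qquad c=\tfrac12(6-\log12).$$
The matrix $T$ has trace $24$ and determinant $20$, so $\phi_N=12-\sqrt{124}$. Since $11^2<124<(78/7)^2$, we have $6/7<\phi_N<1$. As $\lambda_1(\overline P_q)=1$, the bound $c_{MAX}$ is finite, and for all $N\ge2$ and $q\ge0$,
$$c_{MAX}>\tfrac12\,g(6/7)=\tfrac12(6-\log7)>c .$$

On the other hand, $g(5/6)+g(1/2)=6-\log12=2c$. So (8) gives the following two transitions.

| $p_t$ | $\theta_t$ | $\theta_tp_t$ | $p_{t+1}$ |
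|---|---|---|---|
| $3/5$ | $5/6$ | $1/2$ | $1/15+24/15=5/3$ |
| $5/3$ | $1/2$ | $5/6$ | $1/15+8/15=3/5$ |

The iteration started at $\operatorname{diag}(1,3/5)$ therefore has period two, although $c<c_{MAX}$. This disproves [12, Prop. 5.3], and no power of $r_c^R$ is a strict contraction. The example also applies to the case $\tau=0$ of [11, Th. 4.1], where the tolerance is twice ours and one may take $\phi_N=6/7$.

The same family shows that the factor in Proposition 5.1 is optimal.

**Proposition 6.1.** For every $\kappa\in(1/2,1]$ there are a model (7) and a tolerance $c$ such that
$$0<c<\gamma(\kappa\phi_N,\overline P_q)<\infty\qquad\text{for all }N\ge2,\ q\ge0,$$
and iteration (2) started at $P_0=I_2$ does not converge.

This optimality concerns the class of all models. A particular model may converge on a larger range. We do not decide whether the numerical example of [12] converges on the whole range reported there.

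## VII. Conclusion

For observable models with positive definite noise covariances, a comparison of least squares costs shows that the risk sensitive like filter converges geometrically when $0<c<\gamma(\phi_N/2,\overline P_q)$. Between this bound and $\gamma(\phi_N,\overline P_q)$ there is still exactly one fixed point. In that range, however, the dependence of the risk sensitivity parameter on the covariance can sustain an oscillation.

## Appendix

### A. Proof of Lemma 3.1

If $P\preceq kP'$, then $\lambda_i(P)\le k\lambda_i(P')$ for every $i$. By (1),
$$\gamma(k\theta(P),P')\ge\gamma(\theta(P),P)=c,$$
so $\theta(P')\le k\theta(P)$.

The mapping $r$ preserves the matrix order, and $r_c^R(P)\succeq r(P)\succeq Q$ for all $P\in\mathcal P$. Hence, for $t\ge q+1$,
$$P_t\succeq r^q(P_{t-q})\succeq r^q(Q)=\overline P_q .$$
The first part with $k=1$ gives $\theta_t\le\bar\theta$. ∎

### B. Proof of Lemma 4.1

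For $M\succ0$, completing the square and applying the matrix inversion lemma gives
$$\begin{aligned}\min_x\big\{|x|_M^2+|w-Ax|^2_{Q^{-1}}\big\}&=w^T\big[Q^{-1}-Q^{-1}A(M+A^TQ^{-1}A)^{-1}A^TQ^{-1}\big]w\\&=w^T(AM^{-1}A^T+Q)^{-1}w.\end{aligned}\tag{10}$$
Minimize $J$ over $z_0,\dots,z_{N-1}$ in this order. At step $s$, identity (10) with $M=P_{t+s}^{-1}+S-\theta_{t+s}I\succ0$ replaces the terms containing $z_s$ by $|z_{s+1}|^2_{P_{t+s+1}^{-1}}$. After $N$ steps we obtain (4). ∎

### C. Proof of Lemma 4.2

We first recall the definition in [12]. Let $z_{s+1}=Az_s+Bu_s$, and stack vectors over $s=N-1,\dots,0$. Write the stacked $Cz_s$ as $\mathcal Oz_0+\mathcal Hu$ and the stacked $z_s$ as $\mathcal O^Rz_0+\mathcal Lu$. For $\phi>0$ put
$$\Delta=I_N\otimes DD^T,\quad F=\begin{bmatrix}\mathcal O\\\mathcal O^R\end{bmatrix},\quad G=\begin{bmatrix}\mathcal H\\\mathcal L\end{bmatrix},\quad \Sigma=\begin{bmatrix}\Delta&0\\0&-\phi^{-1}I\end{bmatrix}.$$
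The constant of [12] is the supremum of the $\phi$ that satisfy both
$$\phi\,\lambda_1\big(\mathcal L(I+\mathcal H^T\Delta^{-1}\mathcal H)^{-1}\mathcal L^T\big)<1\quad\text{and}\quad \Omega_{\phi I}=F^T(\Sigma+GG^T)^{-1}F\succ0. \tag{11}$$

Consider the quadratic form
$$\Psi_\phi(z_0,u)=|u|^2+\sum_{s=0}^{N-1}\big(|z_s|_S^2-\phi|z_s|^2\big)=|u|^2+(Fz_0+Gu)^T\Sigma^{-1}(Fz_0+Gu).$$
Its block in $u$ is $I+\mathcal H^T\Delta^{-1}\mathcal H-\phi\mathcal L^T\mathcal L$, which is positive definite exactly when the first condition in (11) holds. By the matrix inversion lemma, the Schur complement of this block is $\Omega_{\phi I}$. Thus (11) holds if and only if $\Psi_\phi$ is positive definite.

The matrix $B$ is onto, and $\min\{|v|^2:Bv=w\}=|w|^2_{Q^{-1}}$. So $\Psi_\phi$ is positive semidefinite exactly when $\phi\le\phi_N$, with $\phi_N$ as in (5). The form is affine in $\phi$, and it is positive definite at $\phi=0$ by observability. Therefore it is positive definite exactly when $\phi<\phi_N$. ∎

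### D. Proof of Lemma 5.1

Let $\varepsilon$ be the maximum in (6). Let $J$ and $J'$ be the costs in (4) for the two solutions. For a path $z$, put
$$X=|z_0|^2_{P_t^{-1}},\qquad Y=\sum_{s=0}^{N-1}|z_s|^2 .$$
We have $(P'_t)^{-1}\preceq(1+\varepsilon)P_t^{-1}$. Lemma 3.1 gives $\theta_{t+s}-\theta'_{t+s}\le\varepsilon\theta'_{t+s}\le\varepsilon\bar\theta$ and $\theta_{t+s}\le\bar\theta$ for $0\le s<N$. Together with (5), these yield
$$J'(z)-J(z)\le\varepsilon\,(X+\bar\theta Y),\qquad J(z)\ge X+(\phi_N-\bar\theta)Y .$$
Since $P_t\succeq\overline P_q$, we have $X\le\beta Y$. By the definition of $\sigma$,
$$\sigma\big[X+(\phi_N-\bar\theta)Y\big]-(X+\bar\theta Y)=(1-\sigma)(\beta Y-X)\ge0 .$$
Hence $J'(z)\le(1+\sigma\varepsilon)J(z)$ for every $z$. Minimizing over paths with $z_N=w$ and using (4), we obtain
$$(P'_{t+N})^{-1}\preceq(1+\sigma\varepsilon)P_{t+N}^{-1}.$$
Exchanging the two solutions gives the reverse comparison, and (6) follows. ∎

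### E. Proof of Proposition 5.1

By (3), $\bar\theta<\phi_N/2$. For any two solutions, (6) and induction on $j\ge0$ give
$$\delta(P_{q+1+j},P'_{q+1+j})\le\sigma^{\lfloor j/N\rfloor}\max_{0\le s<N}\delta(P_{q+1+s},P'_{q+1+s}). \tag{12}$$

Take $P'_t=P_{t+1}$. Then the numbers $\delta_t=\delta(P_t,P_{t+1})$ are summable. Moreover $-\delta_tP_t\preceq P_{t+1}-P_t\preceq\delta_tP_t$, so in the spectral norm
$$\|P_t\|\le\|P_0\|\prod_{s\ge0}(1+\delta_s)<\infty,\qquad \|P_{t+1}-P_t\|\le\delta_t\|P_t\| .$$
Thus $P_t$ converges to a matrix $P_\infty\succeq Q$. By continuity, $P_\infty$ is a fixed point of $r_c^R$, and $\theta_t$ and $K_t$ converge.

Finally, apply (12) to an arbitrary solution and the constant solution $P'_t=P_\infty$. This shows that every solution tends to $P_\infty$ at the stated rate. In particular, there is no other fixed point. ∎

### F. Proof of Proposition 5.2

*Part 1.* By (3), $\bar\theta<\phi_N$. Since $E$ is positive definite, (5) gives an $\eta\in(0,1)$, independent of $P$ and $\vartheta$, such that
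$$J(z;P,\vartheta)-|z_0|^2_{P^{-1}}\ge(1-\bar\theta/\phi_N)E(z)\ge\eta\,|z_N|^2_{Q^{-1}} . \tag{13}$$
Hence $J$ is positive definite. It follows that $\Phi_\vartheta(P)\in\mathcal P$ is well defined, and is continuous and nondecreasing in $P$ and $\vartheta$.

Let $z$ minimize $J(\cdot\,;P,\vartheta)$ subject to $z_N=w$, and let $J_*$ be the minimum. The path $(0,\dots,0,w)$ shows that $J_*\le|w|^2_{Q^{-1}}$. So (13) gives $|z_0|^2_{P^{-1}}\le(1-\eta)J_*$, and therefore
$$J(z;P',\vartheta)\le\big[1+(1-\eta)\delta(P,P')\big]J_* .$$
By symmetry, $\delta(\Phi_\vartheta(P),\Phi_\vartheta(P'))\le(1-\eta)\delta(P,P')$.

To pass to $d_T$, let $d=d_T(P,P')$. The matrices $P^{1/2}(P^{-1/2}P'P^{-1/2})^{j/k}P^{1/2}$, $0\le j\le k$, join $P$ to $P'$ in $k$ steps of length $d/k$. Since $d_T\le\delta$,
$$d_T(\Phi_\vartheta(P),\Phi_\vartheta(P'))\le k(1-\eta)(e^{d/k}-1).$$
The right side tends to $(1-\eta)d$ as $k\to\infty$.

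*Part 2.* For $\tau\in[0,\bar\theta]$, write $\Phi_\tau$ for the mapping with all parameters equal to $\tau$. By Banach's theorem it has a unique fixed point $\Pi(\tau)=\lim_k\Phi_\tau^k(I)$. This formula shows that $\Pi$ is nondecreasing. It is also continuous, because
$$\eta\,d_T(\Pi(\tau'),\Pi(\tau))\le d_T\big(\Phi_{\tau'}(\Pi(\tau)),\Phi_\tau(\Pi(\tau))\big).$$
By (10), $\Phi_0=r^N$. Taking $kN>q$ gives $\Pi(\tau)\succeq\Pi(0)=r^{kN}(\Pi(0))\succeq\overline P_q$.

By Lemma 3.1, the function $\tau-\theta(\Pi(\tau))$ is therefore continuous and strictly increasing, negative at $0$, and nonnegative at $\bar\theta$. It has exactly one zero $\tau_*$.

If $P$ is a fixed point of $r_c^R$, then $\tau=\theta(P)\le\bar\theta$ by Lemma 3.1, and $P=\Pi(\tau)$ by (4). Hence $\tau=\tau_*$, which proves uniqueness.

For existence, we use a commutation argument as in [6, Sec. 4]. Let $P=\Pi(\tau_*)$ and $P^+=r_c^R(P)$, noting that $\theta(P)=\tau_*$. Minimize the cost over $N+1$ steps, with initial weight $P^{-1}$, all parameters equal to $\tau_*$, and endpoint $w$, in two ways:

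- Eliminating $z_0$ first, by (10), gives the value $|w|^2_{\Phi_{\tau_*}(P^+)^{-1}}$.
- Eliminating $z_0,\dots,z_{N-1}$ first, using $\Phi_{\tau_*}(P)=P$, gives the value $|w|^2_{(P^+)^{-1}}$.

So $P^+$ is a fixed point of $\Phi_{\tau_*}$, and $P^+=P$. ∎

### G. Proof of Proposition 6.1

Choose $\mu\in(1/\kappa,2)$ and set
$$\omega=\frac{4\mu}{\mu^2+4}\in\Big(\frac45,1\Big),\qquad b=1-\omega,\qquad a^2=\frac{\omega\mu}2,\qquad c=g(\omega).$$
Then $\theta(I_2)=\omega$. Recursion (8) does not involve $h$, and it has two properties:

- If $p_t\le1$, then $\theta_t\ge\omega$ by Lemma 3.1, so $p_{t+1}>a^2/(\mu-\omega)=2/\mu$.
- If $p_t\ge2/\mu$, then $\theta_t<1/p_t\le\mu/2$, so $p_{t+1}<b+2a^2/\mu=1$.

Since $2/\mu>1$, the sequence starting at $p_0=1$ does not converge.

It remains to choose $h$. By (9), $\phi_N$ does not depend on $N$, is continuous in $h$, and tends to $0$ as $h\to0$. As $h\to\infty$, $\lambda_2(T)$ tends to $\mu-1+a^2/b$, which exceeds $\mu$ because $a^2/b>2$. So $\phi_N=\mu>1/\kappa$ for large $h$, and $\kappa\phi_N$ takes every value in $(0,1)$.

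Choose $h$ such that $\kappa\phi_N<1$ and $g(\kappa\phi_N)>2c$. Since $b+a^2/\mu<1$, we have $\lambda_1(\overline P_q)=1$ for every $q$. Therefore $c<\gamma(\kappa\phi_N,\overline P_q)<\infty$. ∎

## References

[1] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 31:942–959, 1993.

[2] W. W. Hager and L. L. Horowitz, "Convergence and stability properties of the discrete Riccati operator equation and the associated optimal control and filtering problems," *SIAM J. Control Optim.*, 14:295–312, 1976.

[3] B. Hassibi, A. H. Sayed and T. Kailath, *Indefinite-Quadratic Estimation and Control*, SIAM, 1999.

[4] H. Lee and Y. Lim, "Invariant metrics, contractions and nonlinear matrix equations," *Nonlinearity*, 21:857–878, 2008.

[5] B. C. Levy and R. Nikoukhah, "Robust state-space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Automat. Control*, 58:682–695, 2013.

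[6] B. C. Levy and M. Zorzi, "A contraction analysis of the convergence of risk-sensitive filters," *SIAM J. Control Optim.*, 54:2154–2173, 2016; arXiv:1305.1268.

[7] J. B. Rawlings, T. Quah and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

[8] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, 14:438–443, 1963.

[9] P. Whittle, *Risk-sensitive Optimal Control*, Wiley, 1990.

[10] S. Yi and M. Zorzi, "Robust Kalman filtering under model uncertainty: the case of degenerate densities," arXiv:2108.11266, 2021.

[11] M. Zorzi, "Convergence analysis of a family of robust Kalman filters based on the contraction principle," arXiv:1705.05286, 2017.

[12] M. Zorzi and B. C. Levy, "On the convergence of a risk sensitive like filter," arXiv:1503.07336, 2015.
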